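\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\B}{{\mathbb{B}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\I}{{\mathbb{I}}}
\newcommand{\Pro}{{\mathbb{P}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\net}{{\mathcal{A}}}
\newcommand{\one}{{\mathbf{1}}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{Minimax rates of $\ell_p$-losses over $\ell_q$-balls for linear regression with additive measurement errors and unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine minimax rates under all $\ell_p$-losses, $1\leq p\leq\infty$, for weakly sparse regression with additive errors, including their dependence on the noise levels. The covariates are sub-Gaussian with an arbitrary well-conditioned covariance matrix. If this matrix is known, the lower bound of Li and Wu is attained for every $p$. If it is unknown, the effective noise level increases, and for $p>2$ a second term appears and produces a phase transition. One estimator, which uses neither $p$ nor the $\ell_q$-ball, attains the new rate. The second term is shown to be sharp when the effective sparsity is polynomially smaller than the square root of the dimension.
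\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\beta^*\in\R^n$ be an unknown vector in the linear model
\begin{equation}\label{eq-model}
y_i=\langle\beta^*,X_{i\cdot}\rangle+e_i,\qquad Z_{i\cdot}=X_{i\cdot}+W_{i\cdot},\qquad i=1,2,\cdots,m.
\end{equation}
The data are the i.i.d.\ pairs $(Z_{i\cdot},y_i)$, so each covariate vector $X_{i\cdot}$ is seen only through an additive error $W_{i\cdot}$. In fixed dimension this model is well understood; see \citet{bickel1987} and \citet{carroll2006}.

In high dimension and without measurement errors, rates over $\ell_q$-balls were obtained by \citet{ye2010} and \citet{raskutti2011}. For model \eqref{eq-model} with an exactly $s$-sparse parameter, \citet{loh2012a,loh2012b} gave upper and lower bounds in $\ell_2$. Then \citet{brt2017} obtained the rate $s^{1/p}\sqrt{\log n/m}$ for all $p$, assuming $s\lesssim\sqrt{m/\log n}$ and a sensitivity condition, which for $p>2$ they derive from near orthogonality of the covariates. For $p=\infty$, \citet{bck2017} replaced this condition by sparsity of the precision matrix, assuming $s\log n\ll\sqrt m$. Weakly sparse parameters were treated by \citet{liwu2019}, for isotropic Gaussian covariates. They gave a lower bound for $1\leq p<\infty$ and an upper bound for $p=2$, whose dependence on the noise levels differs, and they proposed sub-Gaussian covariates with non-diagonal covariance as an open direction.

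Losses with $p>2$ require accurate estimates of individual coefficients. Without measurement errors, the debiasing method of \citet{javanmard2014} provides these for a general covariance, and \citet{cai2017} showed that its remainder $s\log n/m$ is unavoidable for confidence intervals. That method needs the regression noise to be centered given the observed design. In \eqref{eq-model} the residual $e_i-\langle\beta^*,W_{i\cdot}\rangle$ is correlated with $Z_{i\cdot}$, and the usual remedy when conditional centering fails is to assume a sparse precision matrix \citep{bck2017,liang2025}.

In this paper we assume only that the eigenvalues of the covariance of $X_{i\cdot}$ are bounded above and below. Let $\sigma_w$ and $\sigma_e$ be the scales of $W_{i\cdot}$ and $e_i$, let $\sigma_z^2=1+\sigma_w^2$, and for $\|\beta^*\|_q^q\leq R_q$ put
\begin{equation}\label{eq-scales}
\sigma^2=\sigma_z^2(\sigma_w^2+\sigma_e^2),\quad
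\lambda=\sigma\sqrt{\frac{\log n}{m}},\quad
\mu=\sigma_z^2\sqrt{\frac{\log n}{m}},\quad s=R_q\lambda^{-q}.
\end{equation}
We show that the minimax rate of $\|\hat\beta-\beta^*\|_p$ is
\begin{equation}\label{eq-rate}
s^{1/p}\lambda+s\lambda\mu,\qquad 1\leq p\leq\infty,\quad 0\leq q\leq1,
\end{equation}
with constants free of $p,q,\sigma_w$ and $\sigma_e$. The upper bound holds at the usual sample size for $\ell_2$ estimation. The matching lower bound needs $s\leq n^{1-\gamma}$ for some $\gamma>0$, and $s^2\leq n^{1-\gamma}$ when the second term dominates. The main tool is a one-pass construction of debiasing directions that requires neither a sparse precision matrix nor conditionally centered noise. We also find the smaller rate for a known covariance, and describe a trade-off between accuracy and computation.

\section{Problem setup}

Call a random vector $\xi$ $\tau$-sub-Gaussian if $\E\exp\langle a,\xi\rangle\leq\exp(\tau^2\|a\|_2^2/2)$ for all $a$. Fix $M\geq2$, and let $n\geq5$ and $\sigma_w+\sigma_e>0$. The scale $\sigma_x$ of the covariates is set to 1, which amounts to dividing the data by $\sigma_x$.

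\begin{Assumption}[Distribution]\label{as-dist}
The variables $X_{i\cdot}$, $W_{i\cdot}$ and $e_i$ are independent and sub-Gaussian with parameters $\sqrt M$, $\sigma_w$ and $\sigma_e$, respectively. The covariance $\Sigma_x$ of $X_{i\cdot}$ satisfies $\Sigma_x\succeq M^{-1}\I_n$.
\end{Assumption}

This implies that the variables are centered and that $\Sigma_x\preceq M\I_n$. Estimators may use $M,\sigma_w,\sigma_e$ and the covariance $\Sigma_w$ of $W_{i\cdot}$, which need not be diagonal. For $q\in[0,1]$, let
\begin{equation*}
\B_q(R_q):=\Big\{\beta\in\R^n:\sum_{j=1}^n|\beta_j|^q\leq R_q\Big\},
\end{equation*}
where $0^0=0$. Upper bounds are proved over the class $\mathcal P$ of all models that satisfy Assumption \ref{as-dist} with $\beta^*\in\B_q(R_q)$ and $\|\beta^*\|_2\leq1$. Lower bounds are proved over the subclass $\mathcal G$ of Gaussian models with $\Sigma_w=\sigma_w^2\I_n$, $\mathrm{Var}(e_i)=\sigma_e^2$ and $\|\beta^*\|_2=1$. The setting of \citet{liwu2019} is the part $\mathcal G_0$ of $\mathcal G$ in which $\Sigma_x=\I_n$.

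The number $s$ in \eqref{eq-scales} is the effective sparsity. Our second assumption says that it is small relative to the sample size.

\begin{Assumption}[Sample size]\label{as-size}
$R_q\geq3$, $s\lambda^2\leq1$ and $s\mu^2\leq c_0$, where $c_0\in(0,1/2]$ is a sufficiently small constant depending only on $M$.
\end{Assumption}

Since $s\lambda^2=R_q\lambda^{2-q}$, this gives $\lambda\leq1$ and $s\geq3$. It also gives $s\log n\leq c_0m$. When $\Sigma_x$ is known, the relevant quantities will be
\begin{equation*}
\sigma_0^2=\sigma_w^2+\sigma_z^2\sigma_e^2=\sigma^2-\sigma_w^4,\qquad
\lambda_0=\sigma_0\sqrt{\frac{\log n}{m}},\qquad s_0=R_q\lambda_0^{-q}.
\end{equation*}

We state results for $\|\hat\beta-\beta^*\|_p$ rather than its $p$th power, in order to include $p=\infty$. In lower bounds we fix $\gamma\in(0,1)$, put $\epsilon=\gamma/20$, and take $n$ so large that $n^\gamma\geq2^{16}$ and $n^{1-\gamma}\geq9$. Positive constants $c_\gamma$ depend only on $\gamma$, and $c,C,C_1,A_1,A_2$ depend only on $M$. We write $\one_j$ for the $j$th coordinate vector and $\|x\|_{(k)}=\max_{|S|\leq k}\|x_S\|_2$.

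\section{Main results}

All the lower bounds come from one family of Gaussian models. It develops two earlier ideas: hiding a common sparse vector in the parameter and the covariance \citep{cai2017}, and moving the covariance to offset a change of the parameter, as \citet{wang2019} did for missing data.

Fix disjoint sets $D_1,D_2\subset\{2,\cdots,n\}$ of size $n'=\lfloor(n-1)/2\rfloor\geq n/3$. Let $h$ and $v$ be unit vectors supported on $D_1$ and $D_2$, respectively. For $0<d\leq1/8$ and $|\nu|\leq1/8$, put $b=\sqrt{1-d^2(1+\nu^2)}$ and
\begin{equation}\label{eq-family}
\begin{aligned}
\beta^*&=b\one_1+dh-\nu dv,\\
\Sigma_x&=\I_n+(\alpha\one_1+\nu v)h^\top+h(\alpha\one_1+\nu v)^\top,
\end{aligned}
\end{equation}
where $\alpha=0$ if $\sigma_w^4\leq\sigma_0^2$, and $\alpha=-d(1-\nu^2)/b$ otherwise. Then $\|\beta^*\|_2=1$, $b\geq0.99$ and $\alpha^2\leq2d^2$, and the eigenvalues of $\Sigma_x$ lie in $[1/2,3/2]$. Take all variables Gaussian, with $\Sigma_w=\sigma_w^2\I_n$ and $\mathrm{Var}(e_i)=\sigma_e^2$. We regard $\R^n$ as a subspace of $\R^{n+1}$.

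\begin{Lemma}\label{lem-white}
There are an invertible linear map and a vector $g_0$ supported on $\{1,n+1\}$, neither depending on $h$, $v$ or the sign of $\nu$, such that the image of $(Z_{i\cdot},y_i)$ has law
\begin{equation*}
\mathcal N(0,\I_{n+1}+gh^\top+hg^\top),\qquad g=g_0+\nu v/\sigma_z^2,
\end{equation*}
and $\|g_0\|_2^2\leq20d^2/\sigma^2$. If $\alpha=0$ is used at all noise levels, the same holds with the bound $\|g_0\|_2^2\leq4d^2/\sigma_0^2$.
\end{Lemma}
\begin{proof}
The $v$-component of $\Sigma_x\beta^*$ cancels, and
\begin{equation*}
\Sigma_x\beta^*=b_1\one_1+b_2h,\qquad b_1=b+\alpha d\in[1/2,1],\qquad b_2=d(1-\nu^2)+\alpha b.
\end{equation*}
Hence $\xi_i=y_i-b_1Z_{i1}/\sigma_z^2$ satisfies $\mathrm{Cov}(Z_{i\cdot},\xi_i)=(b_2-\alpha b_1/\sigma_z^2)h$. Its variance is $\tau^2=bb_1+db_2+\sigma_e^2-b_1^2/\sigma_z^2$. The Cauchy--Schwarz inequality gives $b_1^2=(\one_1^\top\Sigma_x\beta^*)^2\leq{\beta^*}^\top\Sigma_x\beta^*=bb_1+db_2$, so
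\begin{equation*}
\sigma_z^2\tau^2\geq\sigma_z^2\sigma_e^2+b_1^2\sigma_w^2\geq\sigma_0^2/4.
\end{equation*}
The vector $(Z_{i\cdot}/\sigma_z,\xi_i/\tau)$ has the stated law, with
\begin{equation*}
g_0=\frac{\alpha}{\sigma_z^2}\one_1+\frac{b_2-\alpha b_1/\sigma_z^2}{\sigma_z\tau}\one_{n+1}.
\end{equation*}
If $\alpha=0$, then $\|g_0\|_2^2\leq4d^2/\sigma_0^2$, which is at most $8d^2/\sigma^2$ when $\sigma_w^4\leq\sigma_0^2$. In the other case $b_2=0$ and $\sigma_w^4>\sigma_0^2\geq\sigma_w^2$. Thus $\sigma_0>1$ and $\sigma^2\leq2\sigma_z^4$, and
$\|g_0\|_2^2\leq\alpha^2\sigma_z^{-4}(1+4/\sigma_0^2)\leq20d^2/\sigma^2$.
\end{proof}

In the lower bounds we identify the data with their images under this map, and let $\Q$ be the standard Gaussian law on $\R^{m(n+1)}$. Call a vector $k$-flat if $k$ of its entries equal $k^{-1/2}$ and the others vanish. We always take
\begin{equation}\label{eq-choice}
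h\ \ k\text{-flat},\quad v\ \ K\text{-flat},\quad K\leq k\leq s/3,\quad d=\epsilon\sqrt k\lambda,\quad|\nu|\leq\epsilon.
\end{equation}
Under Assumption \ref{as-size} one has $d\leq\epsilon$ and
$\sum_j|\beta_j^*|^q\leq1+k\lambda^q+K(k/K)^{q/2}\lambda^q\leq1+2R_q/3\leq R_q$.
So the model lies in $\mathcal G$. Moreover,
\begin{equation}\label{eq-g}
m\|g_0\|_2^2\leq20\epsilon^2k\log n,\qquad\|g\|_2^2\leq21\epsilon^2\leq1/2.
\end{equation}

Let $h,h',v,v'$ be independent and uniform among the flat vectors of the given sizes on their blocks. Denote the overlaps of their supports by $H=k\langle h,h'\rangle$ and $V=K\langle v,v'\rangle$. A union bound gives
\begin{equation}\label{eq-overlap}
\Pro(H\geq j\mid h)\leq\binom kj\Big(\frac{k}{n'}\Big)^j.
\end{equation}
If $9k^2\leq n^{1-\gamma}$, this is at most $n^{-\gamma j}$, and the same bound holds for $V$. Summing a geometric series then yields
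\begin{equation}\label{eq-moment}
\max\{\E n^{\gamma H/2},\E n^{\gamma V/2}\}\leq1+2n^{-\gamma/2}.
\end{equation}
For a given $|\nu|>0$, let $\Pro_+$ and $\Pro_-$ be the laws of the data for the two signs of $\nu$, averaged over $(h,v)$. The next lemma is a standard Hermite computation; compare \citet{kunisky2019}.

\begin{Lemma}\label{lem-hermite}
For $1\leq J\leq\infty$, let $L_J$ be the projection in $L^2(\Q)$ of $d\Pro_\pm/d\Q$ onto the polynomials of degree at most $2J$, with $L_\infty=d\Pro_\pm/d\Q$. Then
\begin{equation*}
\E_\Q(L_J-1)^2=\E\sum_{j=1}^J\binom{m+j-1}{j}\rho^j,\qquad
\rho=\Big(\|g_0\|_2^2+\frac{\nu^2V}{\sigma_z^4K}\Big)\frac Hk.
\end{equation*}
\end{Lemma}
\begin{proof}
Let $\psi_j$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation $U$ given $(h,v)$ is
\begin{equation*}
\sum_{j\geq0}\|g\|_2^j\,\psi_j(\langle g,U\rangle/\|g\|_2)\,\psi_j(\langle h,U\rangle).
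\end{equation*}
The $j$th term has degree $2j$ and is orthogonal to all polynomials of lower degree. Let $g'=g_0+\nu v'/\sigma_z^2$. The vectors $h,h'$ are supported on $D_1$, where $g,g'$ vanish. Hence the $j$th terms for $(h,v)$ and $(h',v')$ have inner product $(\langle g,g'\rangle\langle h,h'\rangle)^j=\rho^j$. For $m$ observations, the component of degree $2j$ is a sum over the $\binom{m+j-1}{j}$ ways of distributing $j$ among them, and different ways are orthogonal. Averaging over $(h,v,h',v')$ finishes the proof.
\end{proof}

\begin{Theorem}[Lower bound on $\ell_p$-loss]\label{thm-lower}
Suppose that Assumption \ref{as-size} holds and $s\leq n^{1-\gamma}$. Let $\bar s=\min\{s,n^{(1-\gamma)/2}\}$. Then for every $p\in[1,\infty]$,
\begin{equation*}
\inf_{\hat\beta}\sup_{\mathcal G}\Pro\Big(\|\hat\beta-\beta^*\|_p\geq c_\gamma\big(s^{1/p}\lambda+\bar s\lambda\mu\big)\Big)\geq\frac13.
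\end{equation*}
\end{Theorem}
\begin{proof}
It is enough to treat the two terms separately.

For the first, take $k=\lfloor s/3\rfloor\geq s/6$ and $\nu=0$. By \eqref{eq-overlap},
$\Pro(H\geq k/2\mid h)\leq(4n^{-\gamma})^{k/2}\leq n^{-\gamma k/4}$.
A greedy selection therefore gives at least $n^{\gamma k/4}$ vectors $h$ whose supports pairwise share fewer than $k/2$ points. The corresponding parameters are $\epsilon\lambda k^{1/p}$-separated in $\ell_p$. By Lemma \ref{lem-white} and \eqref{eq-g}, the Kullback--Leibler divergence of each data law from $\Q$ is
\begin{equation*}
-\frac m2\log(1-\|g_0\|_2^2)\leq20\epsilon^2k\log n.
\end{equation*}
By Fano's inequality, any rule for identifying $h$ has average error probability at least
\begin{equation*}
1-\frac{20\epsilon^2k\log n+\log2}{(\gamma/4)k\log n}\geq\frac12.
\end{equation*}
An estimate with error less than $\epsilon\lambda k^{1/p}/2$ identifies $h$, which proves the first bound.

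For the second, note that the restriction $\beta^*_{D_2}=-\nu dv$ is nonpositive or nonnegative according to the sign of $\nu$, and has $\ell_p$-norm
\begin{equation}\label{eq-delta}
\delta=|\nu|dK^{1/p-1/2}.
\end{equation}
Thus, if $\|\hat\beta-\beta^*\|_p<\delta/2$, comparing the $\ell_p$-norms of the positive and negative parts of $\hat\beta_{D_2}$ reveals the sign of $\nu$. Take $k=\lfloor\bar s/3\rfloor$, $K=1$ and $|\nu|=\epsilon\sqrt k\mu\leq\epsilon$, so that $\delta=\epsilon^2k\lambda\mu$. Then $0\leq\rho\leq1/2$ and $m\rho\leq21\epsilon^2H\log n$. Lemma \ref{lem-hermite} with $J=\infty$ and \eqref{eq-moment} give
\begin{equation*}
\chi^2(\Pro_\pm\|\Q)=\E(1-\rho)^{-m}-1\leq\E n^{42\epsilon^2H}-1\leq2n^{-\gamma/2}.
\end{equation*}
The total variation distance between $\Pro_+$ and $\Pro_-$ is therefore at most $\sqrt2n^{-\gamma/4}\leq1/3$. Every test of the sign has average error probability at least $1/3$, and the second bound follows.
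\end{proof}

We turn to the upper bound. Take three disjoint subsamples of size $N=\lfloor m/3\rfloor$. Following \citet{loh2012a}, let $\Gamma_i=Z_{i\cdot}Z_{i\cdot}^\top-\Sigma_w$ and $\Upsilon_i=Z_{i\cdot}y_i$, and denote their averages over subsample $j$ by $(\hat\Gamma_j,\hat\Upsilon_j)$.

We use the following facts \citep[Sections 2.7 and 2.8]{vershynin2018}. If $\zeta$ is the centered product of a $\tau$-sub-Gaussian and a $\tau'$-sub-Gaussian scalar, not necessarily independent, then
\begin{equation}\label{eq-mgf}
\E\exp(\theta\zeta)\leq\exp\big(C(\theta\tau\tau')^2\big)\qquad\text{for }|\theta|\tau\tau'\leq c.
\end{equation}
For $0<x\leq N$, the mean of $N$ independent copies of $\zeta$ is at most $C\tau\tau'\sqrt{x/N}$ in absolute value, with probability at least $1-2e^{-x}$. Now $\Upsilon_i-\Gamma_i\beta^*$ is the centered version of $Z_{i\cdot}(e_i-\langle\beta^*,W_{i\cdot}\rangle)$. Hence, for fixed $a,u\in\R^n$, each of the following holds with that probability:
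\begin{align}
|a^\top(\hat\Gamma_j-\Sigma_x)u|&\leq C\sigma_z^2\|a\|_2\|u\|_2\sqrt{x/m},\label{eq-dev1}\\
|a^\top(\hat\Upsilon_j-\hat\Gamma_j\beta^*)|&\leq C\sigma\|a\|_2\sqrt{x/m},\label{eq-dev2}\\
|a^\top(\hat\Upsilon_j-\Sigma_x\beta^*)|&\leq C\sigma_z(1+\sigma_e)\|a\|_2\sqrt{x/m}.\label{eq-dev3}
\end{align}
In every application below, $x\leq N$ because $c_0$ is small.

For an integer $k\geq1$, define the grid
\begin{equation*}
\net_k=\{a\in(2\sqrt k)^{-1}\mathbb Z^n:\|a\|_0\leq k,\ \|a\|_2\leq1\}.
\end{equation*}
The integer vector $2\sqrt ka$ has $\ell_1$-norm at most $2k$, so $|\net_k|\leq(2n+1)^{2k}\leq n^{4k}$. Rounding a $k$-sparse unit vector toward zero gives a point of $\net_k$ and a $k$-sparse error of norm at most $1/2$. Therefore
\begin{equation}\label{eq-net}
\|x\|_{(k)}\leq2\max_{a\in\net_k}\langle a,x\rangle.
\end{equation}
Also, sorting the entries of any $\Delta\in\R^n$ by magnitude and cutting them into blocks of $k$ gives $k$-sparse vectors $\Delta^1,\Delta^2,\cdots$ with
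\begin{equation}\label{eq-block}
\Delta=\sum_j\Delta^j,\qquad\sum_j\|\Delta^j\|_2\leq\|\Delta\|_2+\|\Delta\|_1/\sqrt k.
\end{equation}

The first subsample provides a pilot estimate. For a sufficiently large constant $A_1$, let $\tilde\beta$ minimize $\|\beta\|_1$ over
\begin{equation*}
\mathcal F=\{\beta\in\R^n:\|\hat\Upsilon_1-\hat\Gamma_1\beta\|_\infty\leq A_1\lambda\}.
\end{equation*}
If $\mathcal F$ is empty, the estimators built from it are set to 0. This is a version of the selectors of \citet{rosenbaum2013} and \citet{brt2017}, and its analysis follows familiar lines.

\begin{Lemma}\label{lem-pilot}
Suppose that $s\geq1$ and $s\mu^2\leq c_0$. For every model in $\mathcal P$, the following holds with probability at least $1-4/n$. The set $\mathcal F$ contains $\beta^*$, and for every $L\geq0$, every $\beta\in\mathcal F$ with $\|\beta\|_1\leq\|\beta^*\|_1+Ls\lambda$ satisfies
\begin{equation*}
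\|\beta-\beta^*\|_2\leq C(1+L)\sqrt s\lambda,\qquad\|\beta-\beta^*\|_1\leq C(1+L)s\lambda.
\end{equation*}
\end{Lemma}
\begin{proof}
By \eqref{eq-dev2} with $x=2\log n$, we have $\beta^*\in\mathcal F$ with probability at least $1-2/n$. Let $l=\lceil s\rceil$. Apply \eqref{eq-dev1} with $x=9l\log n$ to all pairs in $\net_l$, and then \eqref{eq-net} twice. With probability at least $1-2/n$, this gives $|a^\top(\hat\Gamma_1-\Sigma_x)u|\leq C\sqrt s\mu$ for all $l$-sparse unit vectors $a,u$. By \eqref{eq-block}, for all $\Delta\in\R^n$,
\begin{equation}\label{eq-re}
|\Delta^\top(\hat\Gamma_1-\Sigma_x)\Delta|\leq C\sqrt{c_0}\,(\|\Delta\|_2+\|\Delta\|_1/\sqrt s)^2.
\end{equation}
Let $\Delta=\beta-\beta^*$ and $S=\{j:|\beta_j^*|>\lambda\}$. Then $|S|\leq s$ and $\|\beta^*_{S^c}\|_1\leq R_q\lambda^{1-q}=s\lambda$. The condition on $\|\beta\|_1$ implies $\|\Delta_{S^c}\|_1\leq\|\Delta_S\|_1+(2+L)s\lambda$, and so
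\begin{equation}\label{eq-cone}
\|\Delta\|_1\leq2\sqrt s\|\Delta\|_2+(2+L)s\lambda.
\end{equation}
Since $\|\hat\Gamma_1\Delta\|_\infty\leq2A_1\lambda$, it follows from \eqref{eq-re} and \eqref{eq-cone} that
\begin{equation*}
\begin{aligned}
M^{-1}\|\Delta\|_2^2\leq{}&2A_1\lambda\big(2\sqrt s\|\Delta\|_2+(2+L)s\lambda\big)\\
&+C\sqrt{c_0}\big(18\|\Delta\|_2^2+2(2+L)^2s\lambda^2\big).
\end{aligned}
\end{equation*}
Choose $c_0$ so that $18C\sqrt{c_0}\leq1/(2M)$. Solving this quadratic inequality gives the $\ell_2$ bound, and \eqref{eq-cone} gives the $\ell_1$ bound.
\end{proof}

To debias $\langle v,\tilde\beta\rangle$ one would like to know $\Sigma_x^{-1}v$, which may be dense. It is enough, however, to find a bounded vector $u$ for which the \emph{population} residual $v-\Sigma_xu$ is small in sparse directions. We obtain it from a repeated game. The mechanism is the approachability principle of \citet{blackwell1956}, implemented with exponential weights \citep{freund1999}; see \citet{noarov2023} for a related use in unbiased sequential prediction. What makes it work here is that a good reply in the game can be computed without knowing $\Sigma_x$.

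Index the second subsample by $i=1,\cdots,N$. Given $k$ and a vector $v$ with $\|v\|_2\leq1$, put $\eta=\sigma_z^{-2}\sqrt{k\log n/m}$. Define probability weights $\pi_i$ on $\net_k$ and vectors $w_i,u_i$ recursively by
\begin{equation*}
\begin{gathered}
\pi_i(a)\propto\exp\Big(\eta\sum_{j<i}\langle a,v-\Gamma_ju_j\rangle\Big),\\
w_i=\sum_{a\in\net_k}\pi_i(a)a,\qquad u_i=Mw_i/\|w_i\|_2,
\end{gathered}
\end{equation*}
with $u_i=0$ if $w_i=0$. Set $u_{k,v}=N^{-1}\sum_{i=1}^Nu_i$.

\begin{Lemma}\label{lem-dir}
Suppose that Assumption \ref{as-dist} holds and $k\log n\leq c_0m$. Then $\|u_{k,v}\|_2\leq M$, and with probability at least $1-2n^{-5k}$,
\begin{equation*}
\|v-\Sigma_xu_{k,v}\|_{(k)}\leq C\sqrt k\mu.
\end{equation*}
\end{Lemma}
\begin{proof}
The norm bound is immediate. Write $G_i(a)=\langle a,v-\Gamma_iu_i\rangle$ and $\bar G_i(a)=\langle a,v-\Sigma_xu_i\rangle$. Let $\E_i$ be the expectation given the first $i-1$ observations, which determine $\pi_i$ and $u_i$. Since $\eta\sigma_z^2\leq\sqrt{c_0}$, \eqref{eq-mgf} gives
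\begin{equation}\label{eq-step}
\E_i\exp\big(\pm\eta(G_i(a)-\bar G_i(a))\big)\leq n^{Ck/m}.
\end{equation}
Because $\Sigma_x\succeq M^{-1}\I_n$, one has $\langle w_i,\Sigma_xu_i\rangle\geq\|w_i\|_2$, and hence
\begin{equation*}
\sum_a\pi_i(a)\bar G_i(a)=\langle w_i,v\rangle-\langle w_i,\Sigma_xu_i\rangle\leq0.
\end{equation*}
Also $|\bar G_i(a)|\leq1+M^2$ and $\eta^2\leq k\log n/m$. Hoeffding's lemma under $\pi_i$ therefore yields
\begin{equation}\label{eq-hoeff}
\sum_a\pi_i(a)\exp(\eta\bar G_i(a))\leq n^{Ck/m}.
\end{equation}
Consider the two sums
\begin{equation*}
\begin{aligned}
\Phi_i&=\sum_{a\in\net_k}\exp\Big(\eta\sum_{j\leq i}G_j(a)\Big),\\
\Psi_i&=\sum_{a\in\net_k}\exp\Big(\eta\sum_{j\leq i}(\bar G_j(a)-G_j(a))\Big).
\end{aligned}
\end{equation*}
As $\Phi_i=\Phi_{i-1}\sum_a\pi_i(a)\exp(\eta G_i(a))$, \eqref{eq-step} and \eqref{eq-hoeff} give $\E_i\Phi_i\leq n^{Ck/m}\Phi_{i-1}$. The same bound holds for $\Psi_i$ by \eqref{eq-step}. Both sums start at $|\net_k|\leq n^{4k}$. By Markov's inequality, $\Phi_N$ and $\Psi_N$ are at most $n^{Ck}$ with probability at least $1-2n^{-5k}$. On this event, for every $a\in\net_k$,
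\begin{equation*}
\eta N\langle a,v-\Sigma_xu_{k,v}\rangle=\eta\sum_{i=1}^N\bar G_i(a)\leq\log\Phi_N+\log\Psi_N\leq Ck\log n.
\end{equation*}
Since $k\log n/(\eta m)=\sqrt k\mu$, the conclusion follows from \eqref{eq-net}.
\end{proof}

We can now define the estimator. Fix an integer $r\geq1$. For $k\leq r$ and $v\in\net_k$, use the third subsample to form
\begin{equation*}
T_{k,v}=\langle v,\tilde\beta\rangle+\langle u_{k,v},\hat\Upsilon_3-\hat\Gamma_3\tilde\beta\rangle.
\end{equation*}
For a sufficiently large constant $A_2$, let $(\hat\beta_r,\hat t)$ solve the linear program
\begin{equation}\label{eq-est}
\begin{aligned}
&\text{minimize}\quad\mu\|\beta\|_1+t\quad\text{over }\beta\in\mathcal F,\ t\geq0,\\
&\text{subject to}\quad|\langle v,\beta\rangle-T_{k,v}|\leq A_2\sqrt k\lambda+t\quad(k\leq r,\ v\in\net_k).
\end{aligned}
\end{equation}
None of $p$, $q$ and $R_q$ enters this construction.

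\begin{Theorem}[Upper bound on $\ell_p$-loss]\label{thm-upper}
Suppose that Assumption \ref{as-size} holds and $1\leq r\leq c_0m/\log n$. For every model in $\mathcal P$, with probability at least $1-C/n$,
\begin{equation}\label{eq-upper}
\|\hat\beta_r-\beta^*\|_p\leq
\begin{cases}
Cs^{1/p}\lambda,&1\leq p\leq2,\\
Cs^{1/p}\lambda\,(1+s\mu/\sqrt r)^{1-2/p}+Cs\lambda\mu,&2<p\leq\infty.
\end{cases}
\end{equation}
In particular, if $r\geq s^2\mu^2$, as is always the case for $r=\lfloor c_0m/\log n\rfloor$, then
\begin{equation*}
\|\hat\beta_r-\beta^*\|_p\leq C\big(s^{1/p}\lambda+s\lambda\mu\big)\qquad\text{for all }p\in[1,\infty].
\end{equation*}
\end{Theorem}
\begin{proof}
Let $\Delta=\tilde\beta-\beta^*$. On the event of Lemma \ref{lem-pilot}, $\|\Delta\|_2\leq C\sqrt s\lambda$ and $\|\Delta\|_1\leq Cs\lambda$. With $u=u_{k,v}$, one has
\begin{equation*}
T_{k,v}-\langle v,\beta^*\rangle=\langle v-\Sigma_xu,\Delta\rangle-u^\top(\hat\Gamma_3-\Sigma_x)\Delta+u^\top(\hat\Upsilon_3-\hat\Gamma_3\beta^*).
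\end{equation*}
By Lemma \ref{lem-dir} and \eqref{eq-block}, the first term is at most $C\sqrt{ks}\lambda\mu+Cs\lambda\mu$ in absolute value. Condition on the first two subsamples and apply \eqref{eq-dev1} and \eqref{eq-dev2} with $x=5k\log n$. The other two terms are then bounded by $C\sqrt{ks}\lambda\mu$ and $C\sqrt k\lambda$. Over all $(k,v)$, the failure probabilities add up to at most $\sum_{k\geq1}6n^{4k}n^{-5k}\leq12/n$. Since $\sqrt s\mu\leq1$, we can choose $A_2$ so that, with probability at least $1-16/n$,
\begin{equation}\label{eq-T}
|T_{k,v}-\langle v,\beta^*\rangle|\leq A_2\sqrt k\lambda+A_2s\lambda\mu\qquad(k\leq r,\ v\in\net_k).
\end{equation}

Thus $(\beta^*,A_2s\lambda\mu)$ is feasible for \eqref{eq-est}, and
\begin{equation}\label{eq-opt}
\mu\|\hat\beta_r\|_1+\hat t\leq\mu\|\beta^*\|_1+A_2s\lambda\mu.
\end{equation}
As $\hat t\geq0$, Lemma \ref{lem-pilot} applies with $L=A_2$. For $\hat\Delta=\hat\beta_r-\beta^*$ it gives
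\begin{equation}\label{eq-12}
\|\hat\Delta\|_2\leq C\sqrt s\lambda,\qquad\|\hat\Delta\|_1\leq Cs\lambda.
\end{equation}
Interpolation between these two bounds proves the case $p\leq2$.

Next, \eqref{eq-opt} and \eqref{eq-12} imply $\hat t\leq\mu\|\hat\Delta\|_1+A_2s\lambda\mu\leq Cs\lambda\mu$. Combining the constraints in \eqref{eq-est} with \eqref{eq-T} and \eqref{eq-net}, we obtain
\begin{equation}\label{eq-top}
\|\hat\Delta\|_{(k)}\leq C_1(\sqrt k\lambda+s\lambda\mu),\qquad k=1,\cdots,r.
\end{equation}
Let $\theta=2C_1\lambda(1+s\mu/\sqrt r)$ and $S=\{j:|\hat\Delta_j|>\theta\}$. Taking $k=r$ in \eqref{eq-top} shows that $|S|<r$. If $S$ is nonempty, taking $k=|S|$ gives
\begin{equation*}
\|\hat\Delta_S\|_2\leq C_1\sqrt{|S|}\lambda+C_1s\lambda\mu\leq\tfrac12\|\hat\Delta_S\|_2+C_1s\lambda\mu.
\end{equation*}
So $\|\hat\Delta_S\|_2\leq2C_1s\lambda\mu$. For $p>2$ it follows that
\begin{equation*}
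\|\hat\Delta\|_p\leq\|\hat\Delta_S\|_2+\|\hat\Delta\|_2^{2/p}\theta^{1-2/p},
\end{equation*}
which together with \eqref{eq-12} proves \eqref{eq-upper}. Finally, $s^2\mu^2\leq s/2\leq\lfloor s\rfloor\leq\lfloor c_0m/\log n\rfloor$, which gives the last assertion.
\end{proof}

The next result shows what changes when the covariance is known. Its upper bound uses the familiar one-step correction with a known precision matrix, as in \citet{cai2017}; see also \citet{chen2026} for $\ell_\infty$ recovery with isotropic, error-free designs.

\begin{Theorem}[Known covariance]\label{thm-known}
Suppose that $R_q\geq3$, $s_0\lambda_0^2\leq1$ and $4s_0\log n\leq c_0m$. There is an estimator using $\Sigma_x$ such that, for every model in $\mathcal P$, with probability at least $1-C/n$,
\begin{equation*}
\|\hat\beta-\beta^*\|_p\leq Cs_0^{1/p}\lambda_0\qquad\text{for all }p\in[1,\infty].
\end{equation*}
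If also $s_0\leq n^{1-\gamma}$, then $\inf_{\hat\beta}\sup_{\mathcal G_0}\Pro(\|\hat\beta-\beta^*\|_p\geq c_\gamma s_0^{1/p}\lambda_0)\geq1/2$ for every $p\in[1,\infty]$.
\end{Theorem}
\begin{proof}
For the lower bound, repeat the first part of the proof of Theorem \ref{thm-lower} with $\alpha=0$ and with $(s_0,\lambda_0)$ in place of $(s,\lambda)$. Then $\Sigma_x=\I_n$, and \eqref{eq-g} holds by the last assertion of Lemma \ref{lem-white}.

For the upper bound, we first construct $\bar\beta$ with $\|\bar\beta-\beta^*\|_\infty\leq C_1\lambda_0$, where $C_1\geq1$. Each deviation bound is used with $x=2\log n$ and $a=\Sigma_x^{-1}\one_j$, $j=1,\cdots,n$. If $\sigma_w>1$, then $\sigma_z(1+\sigma_e)\leq2\sigma_0$, and $\bar\beta=\Sigma_x^{-1}\hat\Upsilon_3$ works by \eqref{eq-dev3}. If $\sigma_w\leq1$, then $\lambda_0\leq\lambda\leq\sqrt2\lambda_0$, $1\leq s\leq s_0$ and $s\mu^2\leq c_0$, so Lemma \ref{lem-pilot} applies. Take $\bar\beta=\tilde\beta+\Sigma_x^{-1}(\hat\Upsilon_3-\hat\Gamma_3\tilde\beta)$. Then
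\begin{equation*}
\bar\beta-\beta^*=\Sigma_x^{-1}(\hat\Upsilon_3-\hat\Gamma_3\beta^*)-\Sigma_x^{-1}(\hat\Gamma_3-\Sigma_x)(\tilde\beta-\beta^*),
\end{equation*}
and \eqref{eq-dev1} and \eqref{eq-dev2} bound every entry by $C\lambda+C\sqrt s\lambda\mu\leq C_1\lambda_0$.

Let $\hat\beta$ be the soft thresholding of $\bar\beta$ at $C_1\lambda_0$. Then $|\hat\beta_j-\beta_j^*|\leq\min\{|\beta_j^*|,2C_1\lambda_0\}$. This settles $p=\infty$, and gives $\|\hat\beta-\beta^*\|_p^p\leq R_q(2C_1\lambda_0)^{p-q}\leq(2C_1)^ps_0\lambda_0^p$ for finite $p$.
\end{proof}

Computing $\hat\beta_r$ takes $mn^{O(r)}$ real operations and two linear programs with $O(n)$ variables and $n^{O(r)}$ constraints. The last theorem shows that the dependence on $r$ in \eqref{eq-upper} is matched by a lower bound for polynomials of degree $r\log n$. A low-degree barrier caused by sparse cross-correlations was found earlier by \citet{xie2026}, for testing a linear functional without measurement errors.

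\begin{Theorem}[Lower bound for polynomial tests]\label{thm-degree}
Suppose that Assumption \ref{as-size} holds, $s^2\leq n^{1-\gamma}$, $p\geq2$, and $r$ is an integer with $1\leq r\leq(s\mu/6)^2$. There are two priors on $\mathcal G$, with data laws $\Pro_+$ and $\Pro_-$, and a Gaussian law $\Q$, with the following properties.

{\rm(a)} The prior can be identified in $O(n)$ operations from any vector whose $\ell_p$-distance from $\beta^*$ is less than $c_\gamma s^{1/p}\lambda(s\mu/\sqrt r)^{1-2/p}$.

{\rm(b)} Every polynomial $f$ of the data of degree at most $r\log n$ satisfies
\begin{equation*}
|\E_{\Pro_\pm}f-\E_\Q f|\leq2n^{-\gamma/4}\sqrt{\mathrm{Var}_\Q f}.
\end{equation*}
\end{Theorem}
\begin{proof}
In \eqref{eq-choice}, take $k=\lfloor s/3\rfloor$, $K=\lceil r/(k\mu^2)\rceil$ and $|\nu|=\epsilon$. Then $K\leq k$ because $r\leq k^2\mu^2$, and $K\leq2r/(k\mu^2)$ because $k\mu^2\leq1$. Hence the separation \eqref{eq-delta} satisfies
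$\delta\geq2^{-1/2}\epsilon^2k^{1/p}\lambda(k\mu/\sqrt r)^{1-2/p}$,
and the sign test described after \eqref{eq-delta} proves (a).

For (b), let $J=\lfloor r\log n\rfloor$. Since $r\leq s$, we have $J\leq m$, so $\binom{m+j-1}{j}\leq(2m)^j/j!$ for $j\leq J$. By \eqref{eq-g} and $kK\geq r/\mu^2$,
\begin{equation*}
m\rho\leq\epsilon^2(20+V/r)H\log n.
\end{equation*}
Put $\theta=1+\epsilon V/r$. Then $\theta^J\leq n^{\epsilon V}$ and, since $20\epsilon\leq1$, $2m\rho/\theta\leq2\epsilon H\log n$. Consequently,
\begin{equation*}
\sum_{j=1}^J\binom{m+j-1}{j}\rho^j\leq\theta^J\big(\exp(2m\rho/\theta)-1\big)\leq n^{\epsilon V}(n^{2\epsilon H}-1).
\end{equation*}
The overlaps $H$ and $V$ are independent, so Lemma \ref{lem-hermite} and \eqref{eq-moment} give $\E_\Q(L_J-1)^2\leq4n^{-\gamma/2}$. The linear map of Lemma \ref{lem-white} preserves degrees, and thus $\E_{\Pro_\pm}f-\E_\Q f=\E_\Q[(L_J-1)(f-\E_\Q f)]$. The Cauchy--Schwarz inequality proves (b).
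\end{proof}

\begin{Remark}
{\rm(i)} Let $s\leq n^{1-\gamma}$. Theorems \ref{thm-lower} and \ref{thm-upper} give the minimax rate \eqref{eq-rate}, over both $\mathcal G$ and $\mathcal P$, whenever $s^{1-1/p}\mu\leq1$ or $s^2\leq n^{1-\gamma}$. The former always holds for $p\leq2$, and the latter always holds if $m^2\leq n^{1-\gamma}$. If neither holds, the bounds differ by the factor $s/\bar s$ in the second term.

{\rm(ii)} With column norms of their typical order $\sigma_z\sqrt m$, the lower bound of \citet{liwu2019} is $\|\hat\beta-\beta^*\|_p^p\gtrsim R_q\lambda_0^{p-q}$. Their upper bound, for $p=2$, has order $(1+\sigma^{2-q})R_q(\log n/m)^{1-q/2}$. Theorem \ref{thm-known} attains their lower bound for every $p$, uniformly in the noise levels. Theorem \ref{thm-lower} shows that this is impossible when $\Sigma_x$ is unknown, even for $p=2$: the level $\sigma_0^2$ must be replaced by $\sigma_0^2+\sigma_w^4$.

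{\rm(iii)} For $p>2$ and noise levels of order one, the second term in \eqref{eq-rate} dominates once $R_q\gg(m/\log n)^{p/(2p-2)-q/2}$. For example, over the $\ell_1$-ball the $\ell_\infty$ rate is $R_1\sqrt{\log n/m}$, against $\sqrt{\log n/m}$ for a known covariance. In particular, the rate $s^{1/p}\sqrt{\log n/m}$ of \citet{brt2017} does not extend to all $s\lesssim m/\log n$ under eigenvalue conditions alone. It does extend to $s\lesssim(m/\log n)^{p/(2p-2)}$.

{\rm(iv)} The polynomial-time estimator $\hat\beta_1$ attains \eqref{eq-rate} if $p\leq2$, if $p=\infty$, or if $s\mu\lesssim1$. It therefore achieves the $\ell_\infty$ rate of \citet{bck2017} without a sparse precision matrix. For $2<p<\infty$ and $\mu^{-1}\ll s\ll\mu^{-2}$, its bound exceeds \eqref{eq-rate}. Under the low-degree heuristic \citep{kunisky2019}, Theorem \ref{thm-degree} suggests that this gap cannot be closed in polynomial time. The theorem itself concerns polynomials only, and we do not claim a hardness proof for general algorithms.
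\end{Remark}

\section{Conclusion}

We have obtained minimax $\ell_p$ rates over $\ell_q$-balls for regression with additive errors and sub-Gaussian covariates of general covariance. Not knowing the covariance has two costs: a larger noise level for every loss, and the extra term $s\lambda\mu$ for $p>2$. Our bounds leave open the exact size of that term when $s$ is near or above $\sqrt n$, as well as adaptation to unknown noise levels. The proof of Theorem \ref{thm-upper} uses only the independence, unbiasedness and sub-exponential tails of the surrogates $(\Gamma_i,\Upsilon_i)$, so the method may also be useful for other kinds of corrupted covariates.

\end{document}
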